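# How accurately can each price be learned? Sharp product-level rates for nonparametric multi-product dynamic pricing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dynamic pricing with demand learning; Simultaneous perturbation stochastic approximation (SPSA); Minimax lower bound; Dimension dependence

## Abstract

The SPSA pricing policy of Yang, Zhang, Hu, and Hu (2024) comes with a bound on the squared price error summed over $d$ products. We determine how far this bound can be improved to a guarantee for individual products. Suppose that revenue is $K$-strongly concave, its Hessian has absolute row sums at most $L$, its noise has bounded variance, the optimum is within unit distance of the starting price, and the horizon $T$ is at least of order $d^2\ln d$. If $1<\kappa:=L/K<2$, the minimax mean-squared error (MSE) of the worst price is of order $\sqrt{(\ln d)/T}$. If $\kappa>2$, it is of order $d^{\gamma}/\sqrt T$, where

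$$\gamma=1-\min_{v>0}\frac1v\operatorname{arsinh}\frac{\cosh v}{\sqrt{\kappa-1}}\in(0,1).$$

Both rates are sharp up to factors independent of $d$ and $T$. The second is attained by SPSA followed by a few thresholded steps, with regret $O(d\sqrt T)$. The threshold $\kappa=2$ between logarithmic and polynomial growth persists when strong concavity is weakened to the secant condition of Yang et al. For that larger class we bound the exponent but do not determine it.

## 1. Introduction

Simultaneous perturbation appeals to a seller with a large catalogue because two price experiments update every price at once. Yang et al. (2024) show that the resulting policy has regret $O(\sqrt T)$ and that its price vector has MSE $O(T^{-1/2})$. Their Remark 3 puts the dimension factor in this MSE at $d$, which cannot be improved in the Euclidean norm (Akhavan, Pontil, & Tsybakov, 2020).

A total error of $d/\sqrt T$ allows two very different outcomes. Every product might have error $1/\sqrt T$, as though it had the whole horizon to itself. Alternatively, a single flagship product might carry most of the total. Neither regret nor Euclidean MSE distinguishes these cases.

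The answer turns on a distinctive feature of the assumptions of Yang et al. They bound curvature from below in the Euclidean norm, by $K$, but from above in the *maximum row-sum norm*, by $L$. We show that the ratio $\kappa=L/K$ determines how unevenly the error can be forced to fall. For horizons of order at least $d^2\ln d$, our contributions are as follows.

- For $\kappa>2$, we construct strongly concave instances on which every policy has MSE $\Omega(d^\gamma/\sqrt T)$ for one designated product. This holds even if the policy observes the full demand vector and disregards regret.
- For strongly concave revenue and $\kappa>2$, we give an SPSA-based policy that matches this bound with no logarithmic loss and has regret $O(d\sqrt T)$. This determines the minimax rate in every $\ell_q$ norm, $2\le q\le\infty$.
- We find the largest possible order of $\|H^{-1}\|_\infty$ over symmetric $H\succeq KI$ with $\|H\|_\infty\le L$. For $\kappa>2$ it is $d^{\gamma/2}/K$.
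- For $\kappa\le2$, suitably tuned SPSA learns all prices at the single-product rate up to a power of $\ln d$, even when only the secant condition holds. For $\kappa<2$ its logarithmic factor is optimal.

Section 2 discusses earlier work, and Section 3 presents the model and policies. Section 4 states the main results. Section 5 treats $\kappa\le2$ and nonconcave revenue, and Section 6 concludes. The proofs are in the Appendix.

## 2. Related literature

SPSA is due to Spall (1992). Hong, Li, and Luo (2020) analyze a Kiefer–Wolfowitz policy for nonparametric multi-product pricing, and Yang et al. (2024) replace its coordinatewise experiments by simultaneous ones. Both papers measure regret and Euclidean MSE. Regret of order $\sqrt T$ is unavoidable even for linear demand (Keskin & Zeevi, 2014).

In noisy zeroth-order optimization, the rate $d/\sqrt T$ for smooth, strongly convex objectives follows from Polyak and Tsybakov (1990), Shamir (2013), Akhavan et al. (2020), and Akhavan, Chzhen, Pontil, and Tsybakov (2023). Zhang et al. (2026) and Loginov et al. (2026) study sharp rates under higher smoothness. Bounds on objective value or Euclidean distance place the MSE of the worst coordinate only between $1/\sqrt T$ and $d/\sqrt T$. We know of no earlier result that locates it under a row-sum condition.

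Dimension-free bounds on $\|H^{-1}\|_\infty$ are classical for diagonally dominant matrices (Varah, 1975; see also Hillar, Lin, & Wibisono, 2012) and for well-conditioned band matrices (Demko, Moss, & Smith, 1984). Our matrices need be neither. Our matrix inequality adapts the substitution $x\mapsto|x|^{q/2}$ of the Stroock–Varopoulos inequality (Varopoulos, 1985). The extremal example is suggested by the dependence on $q$ of the $\ell_q$ spectrum of a tree (Figà-Talamanca & Picardello, 1983).

Several other tools are borrowed. Placing a bump of unknown sign at a location that is hard to estimate comes from functional estimation (Nemirovski, 2000). Comparison with a Gaussian mixture is familiar from Bayesian online learning (Kakade & Ng, 2004). Akhavan et al. (2023) bound gradient variances by Poincaré inequalities. We also use the median of means (Nemirovsky & Yudin, 1983) and soft thresholding (Donoho & Johnstone, 1994).

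## 3. Model and pricing policies

### 3.1. Basic model

There are $d\ge3$ products and $T$ periods. In each period the seller posts $p\in\mathbb R^d$ and observes a demand vector $D(p)$, drawn afresh from a law that depends only on $p$. Revenue is $F(p)=p^{\mathsf T}D(p)$. Its mean $f(p)$ has a unique maximizer $p^*$, and we write $r(p)=-\nabla f(p)$.

A policy $\Psi$ is non-anticipating and may be randomized. After period $T$ it reports an estimate $\hat p$ of $p^*$. Its regret $R(T,\Psi)$ is $Tf(p^*)$ minus its expected total revenue.

We write $\|x\|$ for the Euclidean norm and $\|H\|_\infty=\max_i\sum_j|H_{ij}|$. The absolute entries of $x$ in decreasing order are $|x|_{(1)}\ge\dots\ge|x|_{(d)}$. Two coordinatewise maps will be used:

$$J_q(x)_i=\operatorname{sgn}(x_i)|x_i|^{q-1},\qquad \mathcal S_\tau(x)_i=\operatorname{sgn}(x_i)(|x_i|-\tau)_+ .$$

The seller knows $T$, a starting price $p_0$, and the constants $0<K<L$ and $\sigma>0$ of Section 4.

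### 3.2. Algorithm description

A *gradient sample at $(p,c)$* takes two periods. Draw $\Delta$ uniformly from $\{-1,1\}^d$, post $p\pm c\Delta$, observe revenues $F^\pm$, and return $Z\Delta$, where $Z=(F^--F^+)/(2c)$.

Given $q\ge2$ and $0<\mu\le K$, the policy $\Psi^{\rm SPSA}_{q,\mu}$ is the recursion of Yang et al.,

$$p_{n+1}=p_n-a_nZ_n\Delta_n,\qquad n\ge0,$$

with the sample taken at $(p_n,c_n)$ and the tuning

$$a_n=\frac{2}{\mu(n+N)},\qquad c_n^2=\frac\sigma L\sqrt{\frac q{n+N}},\qquad N=\Big\lceil\frac{8qdL^2}{\mu^2}\Big\rceil .$$

It reports its last iterate. The second policy, intended for $\kappa>2$, goes on to correct only those prices whose estimated gradient is unusually large.

**Thresholded SPSA policy: $\Psi^{\rm Thr}$**

**Step 0: Initialization.** Set $\rho=1-1/\kappa$, $c=(\sigma/L)^{1/2}T^{-1/4}$ and $\nu=Lc$. Let $M$ be the least integer with $\rho^M\le d^{-1/2}$. Put $\eta_k=36k^{3/2}\nu$, $\tau_1=0$ and $\tau_{k+1}=\tau_k+2\eta_k$. Run $\lfloor T/4\rfloor$ stages of $\Psi^{\rm SPSA}_{2,K}$, call the result $p^{(1)}$, and set $k=1$.

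**Step 1: Price experimentation.** Take $2k+1$ groups of $\lfloor T/(20k^3)\rfloor$ gradient samples at $(p^{(k)},c)$. Let $\hat r_k$ be the coordinatewise median of the group means.

**Step 2: Price updating.** Set

$$p^{(k+1)}=p^{(k)}-L^{-1}\mathcal S_{\tau_k+\eta_k}(\hat r_k).$$

If $k<M$, increase $k$ by one and return to Step 1. Otherwise report $\hat p=p^{(M+1)}$ and post it in all remaining periods.

Step 1 uses at most $\sum_k0.3\,T/k^2<T/2$ periods in total, so the policy fits in the horizon.

## 4. Finite-time analysis

**Assumptions.**

**B1 (Secant condition and smoothness)** *The function $f$ is twice continuously differentiable, and for all $p$,*

$$(p-p^*)^{\mathsf T}r(p)\ge K\|p-p^*\|^2,\qquad \|\nabla^2f(p)\|_\infty\le L.$$

**B2 (Noise and starting price)** *$\operatorname{Var}F(p)\le\sigma^2$ for all $p$, and $\|p_0-p^*\|\le1$.*

**B3 (Strong concavity)** *$-\nabla^2f(p)\succeq KI$ for all $p$.*

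The spectral norm of a symmetric matrix is at most its row-sum norm. Thus B1 is Assumption A1 of Yang et al. with $L_1=L_2=L$, except that the Hessian is continuous and bounded at every price. B2 implies their A2. B3 is the sufficient condition that they offer for A1(a).

Let $\mathcal A$ be the class of demand models satisfying B1–B2, and let $\mathcal C\subset\mathcal A$ consist of those that also satisfy B3. The single-product error scale and the minimax risk over a class $\mathcal F$ are

$$\varepsilon_T=\frac{\sigma}{K\sqrt T},\qquad \mathcal E_q(\mathcal F)=\inf_\Psi\sup_{\mathcal F}\mathsf E\|\hat p-p^*\|_q^2 .$$

Constants denoted by $C$, or hidden in $\asymp$, depend only on $\kappa$ and, in statements about a fixed $\ell_q$ risk, on $q$. They may change from line to line. We set $T_0=C_0d^2\ln d$, where $C_0$ is sufficiently large in terms of $K,L,\sigma$.

For $\kappa>2$, define

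$$\gamma=1-\min_{v>0}\frac1v\operatorname{arsinh}\frac{\cosh v}{\sqrt{\kappa-1}}. \tag{1}$$

The minimized function is positive, tends to $\infty$ at $0$, and tends to $1$ at $\infty$. It is below $1$ once $\tanh v>(\kappa-1)^{-1/2}$. Hence the minimum is attained and $0<\gamma<1$. For $\kappa=3,10,100$, the values of $\gamma$ are about $0.15$, $0.53$ and $0.85$.

For $2\le q\le\infty$, put

$$\Lambda_q=\Big\|\big((d/i)^{\gamma/2}\big)_{i=1}^d\Big\|_q^2\asymp\begin{cases}d^{2/q},&q<2/\gamma,\\ (d\ln d)^\gamma,&q=2/\gamma,\\ d^\gamma,&q>2/\gamma.\end{cases}$$

**Theorem 1.** *Let $\kappa>2$ and $T\ge T_0$. Every policy satisfies*

$$\sup_{\mathcal C}\mathsf E(\hat p_1-p_1^*)^2\ge C^{-1}d^\gamma\varepsilon_T ,$$

*where the subscript refers to product 1. Moreover, for $1\le i\le\lceil d/C\rceil$ and $2\le q\le\infty$,*

$$\sup_{\mathcal C}\mathsf E|\hat p-p^*|_{(i)}^2\ge C^{-1}(d/i)^\gamma\varepsilon_T,\qquad \sup_{\mathcal C}\mathsf E\|\hat p-p^*\|_q^2\ge C^{-1}\Lambda_q\varepsilon_T .$$

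**Proof.** See Appendix B. □

One policy attains all of these bounds at once.

**Theorem 2.** *Assume B1–B3, $\kappa>2$ and $T\ge T_0$. Then $\Psi^{\rm Thr}$ satisfies*

$$\mathsf E\Big[\max_{1\le i\le d}(i/d)^\gamma|\hat p-p^*|_{(i)}^2\Big]\le C\varepsilon_T,\qquad R(T,\Psi^{\rm Thr})\le C\sigma d\sqrt T .$$

**Proof.** See Appendix D. □

**Corollary 1.** *If $\kappa>2$ and $T\ge T_0$, then $\mathcal E_q(\mathcal C)\asymp\Lambda_q\varepsilon_T$ for every $2\le q\le\infty$. In particular, $\mathcal E_\infty(\mathcal C)\asymp d^\gamma\varepsilon_T$.*

**Proof.** Combine the two theorems with $\|x\|_q^2\le\Lambda_q\max_i(i/d)^\gamma|x|^2_{(i)}$. □

Evenly spread errors would give the rate $d^{2/q}\varepsilon_T$. The Euclidean guarantee can therefore be improved to that rate exactly when $q<2/\gamma$. The exponent comes from the following matrix result. Let $\mathcal H$ be the set of symmetric $d\times d$ matrices with $H\succeq KI$ and $\|H\|_\infty\le L$.

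**Proposition 1.** *Let $\kappa>2$.*

*(a) For all $H\in\mathcal H$ and $x\in\mathbb R^d$,*

$$\max_i i^{\gamma/2}|x|_{(i)}\le\frac{\kappa^{2/\gamma-1}}K\sum_{i=1}^d i^{\gamma/2-1}|Hx|_{(i)}.$$

*(b) For all $H\in\mathcal H$, $x\in\mathbb R^d$ and $2\le q<2/\gamma$, we have $J_q(x)^{\mathsf T}Hx\ge K(2/q-\gamma)\|x\|_q^q$.*

*(c) There exist $H\in\mathcal H$ and a set $S$ of $n\ge d/C$ indices such that $|H^{-1}\mathbf 1_S|_{(i)}\ge(d/i)^{\gamma/2}/(CK)$ for all $i\le n$.*

*Consequently, $\max_{H\in\mathcal H}\|H^{-1}\|_\infty\asymp d^{\gamma/2}/K$.*

**Proof.** See Appendix A. □

The matrix in (c) arranges products in tiers of geometrically increasing size. A small common shift in the last tier is amplified at each step toward the single product in the first tier. To prove Theorem 1, we make the sign of that shift visible only when a separate group of products is priced more accurately than any policy can manage.

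The next result extends the MSE bound for plain SPSA from $\ell_2$ to $\ell_q$.

**Proposition 2.** *Assume B1–B2. Let $2\le q<\infty$ and $0<\mu\le K$ satisfy*

$$J_q(x)^{\mathsf T}r(p^*+x)\ge\mu\|x\|_q^q\quad\text{for all }x. \tag{2}$$

*Then the iterates of $\Psi^{\rm SPSA}_{q,\mu}$ satisfy, for all $n\ge0$,*

$$\mathsf E\|p_n-p^*\|_q^2\le\Big(\frac N{n+N}\Big)^2+\frac{5L\sigma\sqrt q\,d^{2/q}}{\mu^2\sqrt{n+N}}.$$

**Proof.** See Appendix C. □

**Remark 1.** Plain SPSA is nearly optimal on $\mathcal C$ when $\kappa>2$. Indeed, $r(p^*+x)=Hx$, where $H\in\mathcal H$ is the average of $-\nabla^2f$ along a segment. Proposition 1(b) gives (2) with $2/q=\gamma+(1-\gamma)/\ln d$ and $\mu=K(1-\gamma)/\ln d$. Hence $\mathsf E\|\hat p-p^*\|_\infty^2\le Cd^\gamma(\ln d)^2\varepsilon_T$ for $T\ge T_0$.

**Remark 2.** The offset $N$ matters. With no noise and $-\nabla^2f=KI$, each stage multiplies the Euclidean MSE by $(1-a_nK)^2+(d-1)a_n^2K^2$. For $a_n=\alpha/n$, this factor is at least $4$ whenever $n\le\alpha K\sqrt{d-1}/2$. The MSE therefore first grows by a factor $e^{\Omega(\sqrt d)}$. Without an offset or a projection, the constants in Corollary 1 of Yang et al. cannot be polynomial in $d$.

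## 5. Extensions: small $\kappa$ and nonconcave revenue

When $\kappa<2$, every matrix in $\mathcal H$ is diagonally dominant, so the amplification disappears. The same threshold governs the larger class $\mathcal A$, although its Hessians need not be definite.

**Theorem 3.** *Let $T\ge T_0$.*

*(a) If $1<\kappa<2$, then $\mathcal E_\infty(\mathcal C)\asymp\mathcal E_\infty(\mathcal A)\asymp\sqrt{\ln d}\,\varepsilon_T$.*

*(b) If $\kappa=2$, then $C^{-1}\sqrt{\ln d}\,\varepsilon_T\le\mathcal E_\infty(\mathcal C)\le\mathcal E_\infty(\mathcal A)\le C(\ln d)^{5/2}\varepsilon_T$.*

*(c) If $\kappa>2$, then $C^{-1}d^\gamma\varepsilon_T\le\mathcal E_\infty(\mathcal A)\le Cd^{1-1/(6\kappa)}\varepsilon_T$.*

*Each upper bound is achieved by $\Psi^{\rm SPSA}_{q,\mu}$ for suitable $q$ and $\mu$.*

**Proof.** See Appendix E. □

## 6. Conclusion

Under a row-sum bound on the Hessian and for $T\ge T_0$, all prices can be learned at the single-product rate, up to logarithms, if and only if $L\le2K$. Above that threshold, the unavoidable loss for strongly concave revenue is a factor of order $d^\gamma$. A thresholded version of SPSA attains it while keeping regret $O(d\sqrt T)$.

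Two gaps remain: the power of $\ln d$ at $\kappa=2$, and the exact exponent for the nonconcave class when $\kappa>2$. We have not optimized how the constants depend on $\kappa$. Our hard instances also have curvature that varies on the scale $T^{-1/4}$. The assumptions of Yang et al. permit this, but a bound on third derivatives that is uniform in $T$ would not.

## Appendix A. Proof of Proposition 1

By (1),

$$\sinh((1-\gamma)v)\le\frac{\cosh v}{\sqrt{\kappa-1}}\quad\text{for all }v\ge0, \tag{A.1}$$

with equality at some $v>0$.

**Lemma A.1.** *Let $\varphi$ be increasing on $[0,\infty)$ with $\varphi(0)=0$, and put $P(t)=t\varphi(t)$. Let $\psi\ge0$ be nonincreasing, with $\psi\sqrt P$ nondecreasing. Suppose that*

$$Q(s,t):=\frac{\big(\sqrt{s\varphi(t)}-\sqrt{t\varphi(s)}\big)^2}{\big(\sqrt{P(s)}+\sqrt{P(t)}\big)^2}\le\psi(t)\qquad(0<s\le t).$$

*Then, for all $H\in\mathcal H$ and all $x$,*

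$$\sum_j\operatorname{sgn}(x_j)\varphi(|x_j|)(Hx)_j\ge K\sum_j\big[1-(\kappa-1)\psi(|x_j|)\big]P(|x_j|).$$

**Proof.** Write arguments as subscripts. We claim that for $0\le s\le t$,

$$\Big|s\varphi_t+t\varphi_s-2\sqrt{(1+\psi_s)(1+\psi_t)P_sP_t}\Big|\le\psi_sP_s+\psi_tP_t. \tag{A.2}$$

This is clear for $s=0$. For $s>0$,

$$s\varphi_t+t\varphi_s=2(1+Q)\sqrt{P_sP_t}+Q(P_s+P_t).$$

Since $Q\le\psi_t\le\psi_s$, the expression inside the absolute value is at most the right side of (A.2). Since $Q\ge0$, its negative is at most $(\psi_s+\psi_t)\sqrt{P_sP_t}$. The right side of (A.2) exceeds this by

$$(\sqrt{P_t}-\sqrt{P_s})(\psi_t\sqrt{P_t}-\psi_s\sqrt{P_s})\ge0,$$

which proves the claim.

Now $A=H-KI$ is positive semidefinite, and $\|A\|_\infty\le L-K$ because $H_{jj}\ge K$. Define

$$u_j=\operatorname{sgn}(x_j)\varphi(|x_j|),\qquad z_j=\operatorname{sgn}(x_j)\sqrt{(1+\psi(|x_j|))P(|x_j|)}.$$

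By symmetry of $A$ and (A.2),

$$|u^{\mathsf T}Ax-z^{\mathsf T}Az|\le\frac12\sum_{j,k}|A_{jk}|\,|u_jx_k+u_kx_j-2z_jz_k|\le(L-K)\sum_j\psi(|x_j|)P(|x_j|).$$

The lemma follows from $z^{\mathsf T}Az\ge0$ and $u^{\mathsf T}Hx=K\sum_jP(|x_j|)+u^{\mathsf T}Ax$. □

If $\varphi(t)/\varphi(s)=(t/s)^{q'-1}$ and $P(t)/P(s)=e^{4v}$, direct substitution gives

$$Q(s,t)=\frac{\sinh^2((1-2/q')v)}{\cosh^2v}. \tag{A.3}$$

**Part (a).** Let $q=2/\gamma$, $\varphi(t)=\min\{t^{q-1},t\}$ and $\psi(t)=1/\max\{\kappa-1,t\}$. The function $\psi\sqrt P$ increases to $1$ at $t=\kappa-1$ and is then constant.

Every pair $s<t$ has an exponent $q'\in[2,q]$, so (A.1) and (A.3) give $Q\le1/(\kappa-1)$. If $t>\kappa-1$, then $Q=0$ for $s\ge1$, while $Q\le st/t^2\le1/t$ for $s<1$. Lemma A.1 therefore applies.

Every summand on its right side is nonnegative, and those with $|x_j|\ge\kappa$ are at least $\kappa$. If $|x|_{(i)}>0$, rescale $x$ so that $|x|_{(i)}=\kappa$. Using $\varphi(t)\le t^{q-1}$ and undoing the scaling, we get

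$$i\,|x|_{(i)}^q\le\frac{\kappa^{q-1}}K\sum_j|x_j|^{q-1}|(Hx)_j| .$$

Put $W=\max_i i^{1/q}|x|_{(i)}$. By the rearrangement inequality, the last sum is at most $W^{q-1}\sum_jj^{1/q-1}|Hx|_{(j)}$. Maximize over $i$ and divide by $W^{q-1}$.

**Part (b).** Take $\varphi(t)=t^{q-1}$ and $\psi\equiv\lambda^2/(\kappa-1)$, where $\lambda=(1-2/q)/(1-\gamma)\in[0,1)$. Convexity of $\sinh$ on $[0,\infty)$, together with (A.1) and (A.3), gives $Q\le\psi$. The lemma yields the constant $K(1-\lambda^2)\ge K(1-\lambda)\ge K(2/q-\gamma)$.

**Part (c).** Let $v>0$ give equality in (A.1), and set

$$b=e^{4v},\qquad\lambda=b^{(1-\gamma)/2},\qquad w=\frac K{4\sinh^2((1-\gamma)v)},\qquad h=K+2w .$$

Then

$$h=w(\lambda+\lambda^{-1}),\qquad h+w(b^{1/2}+b^{-1/2})=K+4w\cosh^2v=L .$$

Put $n_\ell=\lceil b^\ell\rceil$. Let $m\ge0$ be the largest integer with $n_0+\dots+n_m+n_m\le d$. By maximality, $n:=n_m\ge b^m\ge d/C$. Choose disjoint tiers $I_0=\{1\},I_1,\dots,I_m$ of sizes $n_\ell$, and a further disjoint set $Y$ of size $n$. Let $S=I_m$.

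Give $H$ the constant diagonal $h$. For $i\in I_\ell$ and $j\in I_{\ell+1}$, set

$$H_{ij}=H_{ji}=\frac{w_\ell}{\sqrt{n_\ell n_{\ell+1}}},\qquad w_\ell=\frac w{\sqrt{1+b^{-\ell}}}.$$

All other entries are zero.

Since $b^\ell\le n_\ell\le b^\ell(1+b^{-\ell})$, the next tier contributes at most $wb^{1/2}$ to a row sum, and the previous tier at most $wb^{-1/2}$. The cross term between tiers $\ell$ and $\ell+1$ in $x^{\mathsf T}Hx$ is at most $w(\|x_{I_\ell}\|^2+\|x_{I_{\ell+1}}\|^2)$ in absolute value. Hence $H\in\mathcal H$, with room to spare on $S\cup Y$:

$$x^{\mathsf T}Hx\ge K\|x\|^2+w\|x_{S\cup Y}\|^2,\qquad\sum_j|H_{ij}|\le L-w\quad(i\in S\cup Y). \tag{A.4}$$

On the span of the orthonormal vectors $\mathbf 1_{I_\ell}/\sqrt{n_\ell}$, the matrix $H$ is tridiagonal, with diagonal $h$ and off-diagonal entries $w_\ell$. Gaussian elimination has pivots $\pi_0=h$ and $\pi_{\ell+1}=h-w_\ell^2/\pi_\ell$. The coordinates $\zeta_\ell$ of $H^{-1}\mathbf 1_S$ in this basis satisfy

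$$\zeta_m=\sqrt n/\pi_m,\qquad\zeta_\ell=-(w_\ell/\pi_\ell)\zeta_{\ell+1}.$$

Induction gives $\pi_\ell\ge w\lambda$, and then

$$\pi_{\ell+1}-w\lambda\le\lambda^{-2}(\pi_\ell-w\lambda)+wb^{-\ell}.$$

Thus $\sum_\ell(\pi_\ell-w\lambda)\le Cw$. The products $\prod_\ell\pi_\ell/(w\lambda)$ and $\prod_\ell w/w_\ell$ are therefore both at most $C$, and all their factors are at least $1$. Every entry of $H^{-1}\mathbf 1_S$ in tier $\ell$ consequently has magnitude

$$\frac{|\zeta_\ell|}{\sqrt{n_\ell}}\ge\frac{(b^{1/2}/\lambda)^{m-\ell}}{CK}=\frac{b^{\gamma(m-\ell)/2}}{CK}. \tag{A.5}$$

For $i\le n$, the first tier with $n_\ell\ge i$ has $b^\ell\le bi$. This proves (c).

The final assertion follows from (c) with $i=1$, and from (a) with $\sum_{i\le d}i^{\gamma/2-1}\le(2/\gamma)d^{\gamma/2}$. □

## Appendix B. Proof of Theorem 1

**The instances.** Take $H,S,Y,n,h,w,b$ from the proof of Proposition 1(c), and set

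$$c^2=\frac\sigma{w\sqrt T},\qquad\theta_0=\frac w{4h},\qquad s_0=\frac{\theta_0^2}{4e^8},\qquad\alpha=\min\Big\{K,\frac{ws_0^2}{24}\Big\}.$$

Choose $\bar p$ with $\|\bar p-p_0\|_\infty\le\pi c$ such that each coordinate in $Y$, and the average of the coordinates in $S$, is a multiple of $2\pi c$. Write $y=(p-\bar p)/c$ and $\bar y=n^{-1}\sum_{i\in S}y_i$.

The unknown parameters are $\theta\in[-\theta_0,\theta_0]^Y$ and $\omega\in\{-1,0,1\}$. Define

$$\beta_j=\frac{h\theta_j}{\cos\theta_j},\qquad s_\theta(y)=\frac1n\sum_{j\in Y}\big(1-\cos(y_j-\theta_j)\big),\qquad\chi(s)=(1-s/s_0)_+^3,$$

$$U(y)=\sum_{j\in Y}\beta_j\sin y_j+\omega\alpha n\,\chi(s_\theta(y))\sin\bar y .$$

The choice of $\bar p$ makes $U$ vanish at $p=0$.

Let $a=H\bar p$. Define $B$ by $B_{ii}=-h/2$, by $B_{ji}=-H_{ji}$ for $i\in I_\ell$ and $j\in I_{\ell+1}$, and by zeros elsewhere. Then $B+B^{\mathsf T}=-H$. Since $wb^{-1/2}<h/2$, the matrix $B$ is strictly row diagonally dominant, as in the linear examples of Yang et al. With $\xi\sim N(0,1)$, let

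$$D(p)=a+Bp+\frac p{\|p\|^2}\big(c^2U(y)+\sigma\xi\big)\quad(p\ne0),\qquad D(0)=a. \tag{B.1}$$

Revenue then has variance at most $\sigma^2$ and mean

$$f(p)=\tfrac12\bar p^{\mathsf T}H\bar p-\tfrac12c^2y^{\mathsf T}Hy+c^2U(y).$$

**Membership in $\mathcal C$.** We have $|\beta_j|\le w/2$. For $s\ge0$ we also have $|\chi|\le1$, $|\chi'|\le3/s_0$ and $|\chi''|\le6/s_0^2$. All first partial derivatives of $s_\theta$ and $\bar y$ are at most $1/n$ in magnitude, and $\nabla^2s_\theta$ is diagonal with entries at most $1/n$ in magnitude.

The Hessian of $n\chi(s_\theta)\sin\bar y$ therefore has absolute row sums at most $6/s_0^2+6/s_0$ on $Y$, and at most $1+3/s_0$ on $S$. It follows that $\nabla^2U$ is supported on $(S\cup Y)^2$ and

$$\|\nabla^2U\|_\infty\le w/2+12\alpha/s_0^2\le w.$$

Since $-\nabla^2f=H-\nabla^2U$, (A.4) gives B3 and B1.

At any point with $y_Y=\theta$, we have $s_\theta=0$ and $\nabla s_\theta=0$. The first-order condition $Hy=\nabla U(y)$ then holds on $Y$ by the choice of $\beta_j$. Off $Y$ it reads $Hy=\omega\alpha\cos(\bar y)\mathbf 1_S$.

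The number $\alpha\mathbf 1_S^{\mathsf T}H^{-1}\mathbf 1_S/n$ lies in $(0,1]$. Hence some $t_*\in(0,1)$ solves $t_*=(\alpha\mathbf 1_S^{\mathsf T}H^{-1}\mathbf 1_S/n)\cos t_*$. Extending $\theta$ by zeros, we obtain

$$p^*=\bar p+c\theta+\omega z,\qquad z=c\alpha\cos(t_*)H^{-1}\mathbf 1_S,\qquad\cos t_*\ge\tfrac12. \tag{B.2}$$

In particular, $\|p^*-p_0\|\le(\pi+2)c\sqrt d\le1$ for $T\ge T_0$, so B2 holds.

**The sign is almost never exposed.** Let $y_t$ be the rescaled price in period $t$. By (B.1), demand is a known function of the price and of

$$O_t=c^2U(y_t)/\sigma+\xi_t.$$

We may therefore let the policy observe $O_t$ instead. Let $\mathsf P_{\theta,\omega}$ be the joint law of these observations and the policy's random seed. When $\omega=0$,

$$O_t=g_t^{\mathsf T}\vartheta+\xi_t,\qquad\vartheta=\beta/w,\qquad g_t=T^{-1/2}(\sin y_{t,j})_{j\in Y}.$$

Here $\|\vartheta\|^2\le n$, and $\sum_t\|g_t\|^2\le n$ along every history.

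This linear observation model makes sense for every $\vartheta\in\mathbb R^n$. Its likelihood is $\mathcal L(\vartheta)\propto\exp\{-\frac12\sum_t(O_t-g_t^{\mathsf T}\vartheta)^2\}$. Let $\mathsf Q$ be its mixture over a standard Gaussian parameter. Fix a history and let $\zeta\sim N(0,I_n)$. A change of variables and Jensen's inequality give

$$\frac{d\mathsf Q}{d\mathsf P_{\theta,0}}=\mathsf E_\zeta\Big[\frac{\mathcal L(\vartheta+\zeta)}{\mathcal L(\vartheta)}e^{-\vartheta^{\mathsf T}\zeta-\|\vartheta\|^2/2}\Big]\ge\exp\Big\{-\frac12\sum_t\|g_t\|^2-\frac12\|\vartheta\|^2\Big\}\ge e^{-n}.$$

Now draw $\theta$ uniformly from its cube. Since $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$, Markov's inequality gives, for each fixed $y$,

$$\Pr\nolimits_\theta\big(s_\theta(y)<s_0\big)\le e^n\Big(\frac1{2\theta_0}\int_{\mathbb R}e^{-2u^2/(\pi^2s_0)}du\Big)^n\le\Big(\frac{2e\sqrt{s_0}}{\theta_0}\Big)^n=e^{-3n}.$$

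The law $\mathsf Q$ does not depend on $\theta$. The last two displays therefore imply

$$\mathsf E_\theta\,\mathsf P_{\theta,0}\big(s_\theta(y_t)<s_0\big)\le e^{-2n}\quad\text{for every }t. \tag{B.3}$$

**Testing the sign.** Changing $\omega$ from $0$ to $\pm1$ moves the conditional mean of $O_t$ by at most $\alpha n/(w\sqrt T)$, and only when $s_\theta(y_t)<s_0$. The chain rule for relative entropy gives

$$\max_\pm\operatorname{KL}(\mathsf P_{\theta,0}\|\mathsf P_{\theta,\pm1})\le\frac{\alpha^2n^2}{2w^2T}\sum_t\mathsf P_{\theta,0}\big(s_\theta(y_t)<s_0\big).$$

By (B.3), the right side has average at most $\alpha^2n^2e^{-2n}/(2w^2)\le1/8$ over $\theta$. Fix a $\theta$ for which it is at most $1/8$. By Pinsker's inequality and the triangle inequality, $\mathsf P_{\theta,1}$ and $\mathsf P_{\theta,-1}$ are within $1/2$ in total variation.

Suppose two nonnegative losses satisfy $\ell_++\ell_-\ge2\delta$ on every history. Integrating $\ell_+^2+\ell_-^2\ge2\delta^2$ against the minimum of the two laws gives

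$$\max_\pm\mathsf E_{\theta,\pm1}\ell_\pm^2\ge\delta^2/2.$$

The two optimal prices differ by $2z$. For the three losses in the theorem we may thus take $\delta=|z_1|$, $\delta=|z|_{(2i-1)}$ and $\delta=\|z\|_q$. The middle choice uses $|u+u'|_{(2i-1)}\le|u|_{(i)}+|u'|_{(i)}$.

By (A.5), (B.2) and Proposition 1(c),

$$z_1^2\ge d^\gamma\varepsilon_T/C,\qquad |z|_{(j)}^2\ge(d/j)^\gamma\varepsilon_T/C\quad(j\le n).$$

This proves the first bound, and the second for $i\le\lceil n/2\rceil$. The third follows because $n\ge d/C$ and the first $n$ terms of a decreasing nonnegative sequence of length $d$ carry at least a fraction $n/d$ of its sum. □

## Appendix C. Proof of Proposition 2

**Lemma C.1.** *Under B1–B2, a gradient sample at $(p,c)$ satisfies*

$$\|\mathsf E[Z\Delta]-r(p)\|_\infty\le Lc,\qquad\mathsf EZ^2\le2\|r(p)\|^2+2dL^2c^2+\frac{\sigma^2}{2c^2}.$$

**Proof.** Let $G(u)=[f(p-cu)-f(p+cu)]/(2c)$. By B1, $|\partial_iG(u)-r_i(p)|\le Lc$ on $[-1,1]^d$.

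Let $G_i(\Delta)$ be half the difference between the values of $G$ with $\Delta_i$ set to $1$ and to $-1$. This is an average of $\partial_iG$ along an edge of the cube, so $|G_i-r_i(p)|\le Lc$. Since $\mathsf E[Z\Delta_i]=\mathsf EG_i$, the first claim follows.

The function $G$ is odd, so $\mathsf EG(\Delta)=0$. The Poincaré inequality on the cube states that $\operatorname{Var}G(\Delta)\le\sum_i\mathsf EG_i^2$, and this sum is at most $2\|r(p)\|^2+2dL^2c^2$. The noise adds at most $\sigma^2/(2c^2)$. □

We use the following inequality, valid for $q\ge2$ (Dümbgen, van de Geer, Veraar, & Wellner, 2010). Its middle term is read as zero when $x=0$.

$$\|x+u\|_q^2\le\|x\|_q^2+2\|x\|_q^{2-q}J_q(x)^{\mathsf T}u+(q-1)\|u\|_q^2.$$

Put $V_n=\|p_n-p^*\|_q^2$ and $\Gamma=d^{2/q}$. Then $\|Z\Delta\|_q^2=\Gamma Z^2$ and $\Gamma\|r(p_n)\|^2\le dL^2V_n$. By (2), Lemma C.1 and Hölder's inequality,

$$\mathsf E[V_{n+1}\mid p_n]\le(1-2a_n\mu)V_n+2a_nLc_n\sqrt{\Gamma V_n}+qa_n^2\Big(2dL^2V_n+2\Gamma dL^2c_n^2+\frac{\Gamma\sigma^2}{2c_n^2}\Big).$$

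The choice of $N$ ensures $2qa_ndL^2\le\mu/2$. Also $2Lc_n\sqrt{\Gamma V_n}\le\mu V_n/2+2\Gamma L^2c_n^2/\mu$, and $\mu\le L$. With $k=n+N$ and $A=\Gamma L\sigma\sqrt q/\mu^2$, we obtain

$$\mathsf EV_{n+1}\le(1-a_n\mu)\mathsf EV_n+\Gamma\Big(\frac{5a_nL^2c_n^2}{2\mu}+\frac{qa_n^2\sigma^2}{2c_n^2}\Big)=\Big(1-\frac2k\Big)\mathsf EV_n+\frac{7A}{k^{3/2}}.$$

Now $V_0\le1$, $1-2/k\le(k/(k+1))^2$, and $(5-3/k)k^{-1/2}\le5(k+1)^{-1/2}$. Induction gives $\mathsf EV_n\le(N/k)^2+5Ak^{-1/2}$. □

## Appendix D. Proof of Theorem 2

For a random scalar or vector $X$, write $\|X\|_{L^2}=(\mathsf E\|X\|^2)^{1/2}$. Define

$$r_k=r(p^{(k)}),\quad u_k=\mathcal S_{\tau_k+\eta_k}(\hat r_k),\quad\delta_k=\|\mathcal S_{\tau_k}(r_k)\|,\quad\zeta_k=\|\mathcal S_{\eta_k}(\hat r_k-r_k)\| .$$

B1 gives (2) with $(q,\mu)=(2,K)$. Proposition 2 and $T\ge T_0$ therefore yield $\|\delta_1\|_{L^2}=\|r_1\|_{L^2}\le C\sqrt d\,\nu$.

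**A pathwise contraction.** The quantity $\|\mathcal S_\tau(x)\|$ is the distance from $x$ to $[-\tau,\tau]^d$. Hence

$$\|\mathcal S_{\tau+\eta}(x+x')\|\le\|\mathcal S_\tau(x)\|+\|\mathcal S_\eta(x')\|.$$

For an averaged Hessian $H_k\in\mathcal H$,

$$r_{k+1}=r_k-H_ku_k/L=(r_k-\hat r_k)+(\hat r_k-u_k)+(I-H_k/L)u_k .$$

The middle term has sup-norm at most $\tau_k+\eta_k$, and $I-H_k/L$ has spectral norm at most $\rho$. It follows that

$$\|r_{k+1}-r_k\|\le\|u_k\|\le\delta_k+\zeta_k,\qquad\delta_{k+1}\le\zeta_k+\rho\|u_k\|\le\rho\delta_k+2\zeta_k. \tag{D.1}$$

**The estimation error.** Condition on $p^{(k)}$. As $T\ge T_0$, we have $T\ge\max\{4d,20M^3\}$. Each group thus contains at least $T/(40k^3)$ samples, and Lemma C.1 gives $\mathsf EZ^2\le2\|r_k\|^2+T\nu^2$. Each coordinate of a group mean therefore has MSE at most $s_k^2$, where

$$s_k=9k^{3/2}\big(\nu+\|r_k\|/\sqrt T\big).$$

Let $X$ be one coordinate of $\hat r_k-r_k$. The event $|X|>t$ requires $k+1$ of the independent group means to err by more than $t$. By Chebyshev's inequality and a union bound, its probability is at most $(2s_k/t)^{2k+2}$. Hence

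$$\mathsf E\big[(|X|-4s_k)_+^2\mid p^{(k)}\big]\le\int_{4s_k}^\infty2t\,(2s_k/t)^{2k+2}dt\le4^{1-k}s_k^2 .$$

Since $\zeta_k\le\|\mathcal S_{4s_k}(\hat r_k-r_k)\|+\sqrt d\,(4s_k-\eta_k)$, we conclude that

$$\|\zeta_k\|_{L^2}\le45\sqrt d\,k^{3/2}\big(2^{-k}\nu+\|r_k\|_{L^2}/\sqrt T\big). \tag{D.2}$$

**Induction.** Let $k\le M$, and suppose that $\|r_j\|_{L^2}\le\nu\sqrt{T/d}$ for all $j\le k$. This holds for $k=1$.

Because $\rho>1/2$ and $d^{-1/2}\le2\rho^j$ for $j\le M$, (D.2) gives $\|\zeta_j\|_{L^2}\le135\sqrt d\,\nu j^{3/2}\rho^j$. Then (D.1) gives

$$\|\delta_j\|_{L^2}+\|u_j\|_{L^2}\le C\sqrt d\,\nu j^3\rho^j\quad(j\le k),\qquad\|r_{k+1}\|_{L^2}\le C\sqrt d\,\nu, \tag{D.3}$$

with $C$ independent of $k$. The last bound is at most $\nu\sqrt{T/d}$ when $T\ge T_0$. This closes the induction, so (D.3) holds for all $k\le M$.

**The final error.** Let $\bar r=r(\hat p)$. For each $k\le M$,

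$$\|\mathcal S_{\tau_k}(\bar r)\|\le\delta_k+\sum_{j=k}^M\|u_j\|,$$

and the right side has $L^2$ norm at most $C\sqrt d\,\nu k^3\rho^k$. Moreover,

$$|\bar r|_{(i)}\le\tau_k+\|\mathcal S_{\tau_k}(\bar r)\|/\sqrt i,\qquad\tau_k\le72k^{5/2}\nu .$$

Choose the least $k\ge1$ with $\rho^k\le\sqrt{i/d}$, which is at most $M$. This gives

$$\big\||\bar r|_{(i)}\big\|_{L^2}\le C\nu\ln^3(ed/i)\le C\nu(d/i)^{\gamma/4}.$$

Finally, $\bar r=H(\hat p-p^*)$ for some random $H\in\mathcal H$. Proposition 1(a), applied on each sample path, and Minkowski's inequality give

$$\Big\|\max_i i^{\gamma/2}|\hat p-p^*|_{(i)}\Big\|_{L^2}\le\frac{C\nu}K\sum_{i=1}^di^{\gamma/2-1}(d/i)^{\gamma/4}\le\frac{C\nu}Kd^{\gamma/2}.$$

Since $\nu^2/K^2=\kappa\varepsilon_T$, the first claim follows.

**Regret.** Posting $p\pm c\Delta$ loses at most $L(\|p-p^*\|^2+dc^2)$ over the two periods. By Proposition 2, Step 0 loses at most $2LN+C\sigma d\sqrt T$, which is at most $C\sigma d\sqrt T$ for $T\ge T_0$. By (D.3) and $\|p^{(k)}-p^*\|\le\|r_k\|/K$, every later period loses at most $C\sigma d/\sqrt T$ in expectation. □

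## Appendix E. Proof of Theorem 3

**Upper bounds.** We derive (2) from B1 alone. Fix $q>2$ and $x$. For $\tau>0$, define

$$u_i=\operatorname{sgn}(x_i)(|x_i|+\tau)\mathbf 1\{|x_i|>\tau\}.$$

Then $\|u-x\|_\infty\le\tau$, so B1 gives

$$u^{\mathsf T}r(p^*+x)\ge u^{\mathsf T}r(p^*+u)-L\tau\|u\|_1\ge K\|u\|^2-L\tau\|u\|_1 .$$

Integrate against $\tau^{q-3}d\tau$ over $(0,\infty)$, and write $A_j=\int_0^1(1+t)t^{q-3+j}dt$. The result is

$$A_0\,J_q(x)^{\mathsf T}r(p^*+x)\ge\big(K(A_0+A_1)-LA_1\big)\|x\|_q^q .$$

Thus (2) holds for every $\mu\le K[1-(\kappa-1)A_1/A_0]$, where

$$\frac{A_1}{A_0}=\frac{(2q-1)(q-2)}{q(2q-3)}\le\min\Big\{1-\frac1q,\ 3\Big(1-\frac2q\Big)\Big\}.$$

The following choices are therefore admissible.

| Case | $q$ | $\mu$ |
|---|---|---|
| $\kappa<2$ | $2\ln d$ | $(2-\kappa)K$ |
| $\kappa=2$ | $2\ln d$ | $K/q$ |
| $\kappa>2$ | $2/(1-1/(6\kappa))$ | $K/2$ |

Apply Proposition 2 with $n=\lfloor T/2\rfloor$, and use $\|\cdot\|_\infty\le\|\cdot\|_q$. In every case $N\le Cd\ln^3d$, so the first term is at most $\varepsilon_T$ for $T\ge T_0$. The second term gives the stated bounds.

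**Lower bounds.** Part (c) follows from Theorem 1 because $\mathcal C\subset\mathcal A$. For (a) and (b), set

$$h=\frac{K+L}2,\qquad w=\frac{L-K}2,\qquad c^4=\frac{\sigma^2\ln d}{4w^2T}.$$

Obtain $\bar p$ by rounding each coordinate of $p_0$ to the nearest multiple of $2\pi c$. For $j=1,\dots,d$, use the model (B.1) with $H=hI$, $a=H\bar p$, $B=-H/2$ and $U(y)=w\sin y_j$.

The $j$th optimum is $\bar p+ct_*e_j$, where $t_*=(w/h)\cos t_*$ lies in $[w/(2h),1]$. All these models belong to $\mathcal C$ for $T\ge T_0$. Each has relative entropy at most $Tc^4w^2/(2\sigma^2)=(\ln d)/8$ with respect to the model $U=0$.

By Fano's inequality, any estimate of a uniformly chosen $j$ is wrong with probability at least $1-1/8-\ln2/\ln d>1/5$. The optima are $ct_*$ apart in sup-norm, so

$$\mathcal E_\infty(\mathcal C)\ge c^2t_*^2/20\ge C^{-1}\sqrt{\ln d}\,\varepsilon_T.\qquad\square$$

## References

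Akhavan, A., Chzhen, E., Pontil, M., & Tsybakov, A. B. (2023). Gradient-free optimization of highly smooth functions: Improved analysis and a new algorithm. arXiv:2306.02159.

Akhavan, A., Pontil, M., & Tsybakov, A. B. (2020). Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *Advances in Neural Information Processing Systems*, 33.

Demko, S., Moss, W. F., & Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 491–499.

Donoho, D. L., & Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 425–455.

Dümbgen, L., van de Geer, S. A., Veraar, M. C., & Wellner, J. A. (2010). Nemirovski's inequalities revisited. *American Mathematical Monthly*, 117, 138–160.

Figà-Talamanca, A., & Picardello, M. A. (1983). *Harmonic analysis on free groups*. Marcel Dekker.

Hillar, C. J., Lin, S., & Wibisono, A. (2012). Inverses of symmetric, diagonally dominant positive matrices and applications. arXiv:1203.6812.

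Hong, L. J., Li, C., & Luo, J. (2020). Finite-time regret analysis of Kiefer-Wolfowitz stochastic approximation algorithm and nonparametric multi-product dynamic pricing with unknown demand. *Naval Research Logistics*, 67, 368–379.

Kakade, S. M., & Ng, A. Y. (2004). Online bounds for Bayesian algorithms. *Advances in Neural Information Processing Systems*, 17.

Keskin, N. B., & Zeevi, A. (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62, 1142–1167.

Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y., & Gasnikov, A. (2026). Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lecture Notes in Mathematics*, vol. 1738. Springer.

Nemirovsky, A. S., & Yudin, D. B. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

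Polyak, B. T., & Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 26(2).

Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *Conference on Learning Theory*. arXiv:1209.2388.

Spall, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, 37, 332–341.

Varah, J. M. (1975). A lower bound for the smallest singular value of a matrix. *Linear Algebra and its Applications*, 11, 3–5.

Varopoulos, N. Th. (1985). Hardy–Littlewood theory for semigroups. *Journal of Functional Analysis*, 63, 240–260.

Yang, X., Zhang, J., Hu, J.-Q., & Hu, J. (2024). Nonparametric multi-product dynamic pricing with demand learning via simultaneous price perturbation. *European Journal of Operational Research*. https://doi.org/10.1016/j.ejor.2024.06.017.

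Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., & Lin, Z. (2026). Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.
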